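\documentclass[11pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\dfc}{\operatorname{def}}
\begin{document}

\title{\textbf{Uncomputability of the capacity region of multimode degraded bosonic Gaussian broadcast channels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study classical communication from one sender to two receivers through a multimode passive linear-optical network with thermal noise, under a mean photon-number constraint. We prove that no algorithm computes the capacity region of such Gaussian broadcast channels, even when they are degraded and the degrading map just discards modes. More strongly, there is an absolute constant $\eta>0$ such that no algorithm, given a channel of this kind with any number of modes, approximates the region to within a factor $1+\eta$. The same holds if the stronger receiver shares unlimited entanglement with the sender. The capacity theorem for classical Gaussian vector broadcast channels therefore has no computable quantum counterpart. Our main tool is a lower bound on the entropy of a finite mixture of faint displaced thermal states, which assumes no Gaussianity and is uniform in the number of modes. With it we build channels for which the covariance matrix of a good code encodes a quantum strategy for a nonlocal game, and the blocklength is the dimension of the strategy.
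\end{abstract}

\section{Introduction}

Degraded broadcast channels are among the best understood networks in classical information theory. Superposition coding is optimal for them \cite{C72,G74}, and Gaussian codebooks suffice when the noise is additive and Gaussian \cite{B74}. Weingarten, Steinberg, and Shamai extended the Gaussian result to any number of antennas, without even assuming degradedness \cite{WSS06}. Their region is a finite-dimensional optimization over covariance matrices.

Superposition coding also works for quantum broadcast channels \cite{YHD,SW}, but the general converse of Yard, Hayden, and Devetak contains a quantum auxiliary system of unbounded size. Wang, Das, and Wilde \cite{WDW} removed that system for Hadamard broadcast channels, whose degrading map is a measurement followed by a preparation. They obtained single-letter capacity regions with and without entanglement assistance for the stronger receiver, and they left the tractability of quantum auxiliary systems open. Such systems are known to be more powerful than classical ones \cite{BG14}, and in some problems no finite dimension attains the optimum \cite{AS26,WCDHW}.

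Bosonic Gaussian channels have been a promising class in which to go beyond \cite{WDW}. The broadcast capacity region of the quantum-limited amplifier, a Hadamard channel, is known \cite{QW17}. The region of the single-mode pure-loss broadcast channel, conjectured in \cite{GSE07}, has been derived from the recent proof of the entropy photon-number inequality \cite{EPNI}. With one receiver, Gaussian encodings achieve the classical capacity for any number of modes \cite{GHG15,GA26}. One might thus expect a quantum version of the theorem of \cite{WSS06}, at least for degraded channels.

In this paper, we show that no computable version exists. We consider interferometers whose unused input ports carry thermal noise, and in which the stronger receiver can simulate the weaker one by discarding modes. We prove that approximating the photon-constrained capacity region of these channels to within a certain constant factor is as hard as the halting problem, with or without entanglement assistance for the stronger receiver (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). The number of modes is part of the input, while the photon budget per mode stays bounded. This rules out every formula that can be evaluated numerically, whether it is single-letter or not and whether it uses Gaussian states or not. We also find a channel with three input modes for which the single-letter superposition region is strictly smaller than the capacity region.

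Uncomputability has previously been shown for channels with memory \cite{EPG18}, for the quantum capacity of general finite-dimensional channels \cite{QCap}, and for classical Gaussian networks \cite{GNet}; see also \cite{BMZ26}. The channels here are memoryless, Gaussian, degraded, and entanglement-breaking. They have a single hop, and the capacity to each receiver alone is given by \cite{GHG15,GA26}. The difficulty lies in classical correlations between different channel uses. A code of length $n$ has a covariance matrix whose blocks are $n\times n$ matrices. We design the channel so that good rates force these blocks to be close to projections obeying prescribed linear relations. The undecidability then comes from $\mathrm{MIP}^{\ast}=\mathrm{RE}$ \cite{JNVWY}, in the form with bounded answers \cite{DFN}.

The paper is organized as follows. Section~\ref{sec:channels} defines the channels. Section~\ref{sec:capacity} defines the communication tasks, gives an achievable rate pair, and states the main theorem. Section~\ref{sec:entropy} proves the entropy bound, and Section~\ref{sec:tests} turns games into conditions on a covariance matrix. Section~\ref{sec:construction} constructs the channels, proves the achievability and converse bounds, and combines them. Section~\ref{sec:conclusion} discusses what remains open. See \cite{Holevo} for background on bosonic systems.

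\section{Passive Gaussian broadcast channels}\label{sec:channels}

Logarithms are natural, and a scalar in a matrix expression stands for a multiple of the identity. We write $\CN(0,\Sigma)$ for the circularly symmetric complex Gaussian law with covariance $\Sigma$, and we set $g(x)\equiv(1+x)\log(1+x)-x\log x$. With $|v\rangle$ a multimode coherent state, define
\begin{equation}
\tau(v;\Sigma)\equiv\E\,|v+\xi\rangle\langle v+\xi|,\qquad\xi\sim\CN(0,\Sigma).
\end{equation}
We use three standard facts \cite{Holevo}.
\begin{itemize}
\item[(F1)] A state with $\Tr\{\rho\,(\hat a_j-v_j)^{\dag}(\hat a_i-v_i)\}=\Sigma_{ij}$ has entropy at most $\Tr g(\Sigma)$, with equality for $\tau(v;\Sigma)$.
\item[(F2)] For a scalar $s>0$, $D(\tau(v;s)\Vert\tau(0;s))=\Vert v\Vert^2\log(1+1/s)$.
\item[(F3)] On finitely many modes, the entropy is continuous on sets of states with bounded mean photon number.
\end{itemize}

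A \emph{passive Gaussian broadcast channel} with $m$ input modes acts on coherent states as
\begin{equation}\label{eq:channel}
\mathcal N_{A\rightarrow BC}(|x\rangle\langle x|)=\tau(Gx;\Sigma),\qquad\Vert G\Vert<1,\quad\Sigma\geq0,
\end{equation}
where each output mode goes either to Bob or to Charlie. It is realized by the mode transformation $G\hat a+(1-GG^{\dag})^{1/2}\hat e$, with the environment $\hat e$ in a state of the form $\tau(0;\Sigma')$. Hence it can be built from beamsplitters, phase shifters, and thermal states. When such a channel is the input to an algorithm, the entries of $G$ and $\Sigma$ are algebraic numbers.

We use the word \emph{degraded} in a narrow sense: the channel to Charlie is obtained from the channel to Bob by discarding some modes.

Suppose that $\Sigma=\Sigma_0+GG^{\dag}$ with $\Sigma_0\geq0$. Then \eqref{eq:channel} can also be realized by heterodyning the input and preparing $\tau(G\zeta;\Sigma_0)$ when the outcome is $\zeta$. Indeed, for the input $|x\rangle$ we have $\zeta-x\sim\CN(0,1)$, and a channel is determined by its action on coherent states. Our channels will have this form. Their degrading map is not entanglement-breaking, so the argument of \cite{WDW} does not apply to them.

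\section{Classical capacity region of a Gaussian broadcast channel}\label{sec:capacity}

\subsection{Definition of the capacity regions}

An $(n,M_B,M_C,\varepsilon)$ code with photon budget $E$ assigns a state of $A^n$ to each pair of messages. The messages $M_1$ and $M_2$ are independent and uniform on sets of sizes $M_B$ and $M_C$. The mean photon number of the input, averaged over the messages, is at most $nE$. Bob measures $B^n$ to estimate $M_1$, Charlie measures $C^n$ to estimate $M_2$, and both are correct with probability at least $1-\varepsilon$. The \emph{capacity region} is the closure of the set of limits of $\frac1n(\log M_B,\log M_C)$ along sequences of codes with $n\rightarrow\infty$ and $\varepsilon\rightarrow0$.

In a \emph{partially entanglement-assisted} code \cite{WDW}, Alice and Bob begin with an arbitrary shared state that does not depend on the messages. Alice encodes by applying a channel to her share, and Bob measures $B^n$ together with his share $R$. For $\lambda\geq1$, we write
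\begin{equation}
S_{\lambda}(\mathcal N,E)\leq S_{\lambda}^{\operatorname{EA}}(\mathcal N,E)
\end{equation}
for the maxima of $R_B+\lambda R_C$ over the unassisted and the partially assisted regions.

\subsection{Achievable rates from correlated inputs}

We recall the superposition coding theorem \cite{YHD,SW}. For a degraded broadcast channel with a finite classical input $X$ and finite-dimensional outputs, the pair $(I(X;B|W),I(W;C))$ is achievable for every joint distribution of $X$ and a finite variable $W$. The next lemma uses it to turn correlations between channel uses into rate for Charlie.

\begin{lemma}\label{lem:achieve}
Let $\mathcal N$ be a degraded passive Gaussian broadcast channel. Let $X^n$ be random coherent-state amplitudes for $n$ uses, with $\E\Vert X^n\Vert^2<nE$, and let $\overline X$ be the amplitude of a uniformly chosen use. Then the capacity region with budget $E$ contains the pair
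\begin{equation}
R_B=\tfrac1nI(X^n;B^n),\qquad R_C=I(\overline X;C)-\tfrac1nI(X^n;C^n).
\end{equation}
\end{lemma}

\begin{proof}
Round the amplitudes toward zero on a fine finite grid $\mathcal X$, and truncate every output mode at the same large photon number. This preserves degradedness, and by (F3) it changes the rates arbitrarily little. So we may work in finite dimension.

Concatenate $k$ independent copies of $X^n$, and permute the $\ell=kn$ letters by a uniformly random permutation $W$. The resulting word $\widetilde X$ satisfies
\begin{equation}
I(\widetilde X;B^{\ell}|W)=kI(X^n;B^n),\qquad I(W;C^{\ell})=H(C^{\ell})-kH(C^n).
\end{equation}
Given its type $Q$, the word $\widetilde X$ is uniform on the type class. Let $\rho_Q$ be Charlie's state given $Q$, and let $\sigma_Q$ be its marginal on one use. Then $\rho_Q\leq(\ell+1)^{|\mathcal X|}\sigma_Q^{\otimes\ell}$, so that
\begin{equation}
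\ell H(\sigma_Q)-H(\rho_Q)=D(\rho_Q\Vert\sigma_Q^{\otimes\ell})\leq|\mathcal X|\log(\ell+1).
\end{equation}
As $k\rightarrow\infty$, the type converges to the law of $\overline X$. Concavity of entropy thus gives $\liminf I(W;C^{\ell})/\ell\geq R_C$. Now apply superposition coding to blocks of $\ell$ uses. By the law of large numbers, a random codeword exceeds the photon budget with vanishing probability, and we replace any such codeword by the vacuum.
\end{proof}

\subsection{Uncomputability of the capacity regions}

\begin{theorem}\label{thm:main}
There are rational constants $\lambda\geq1$ and $c_1,c_2>0$, and an algorithm with the following property. Given a Turing machine $\mathsf M$, it outputs an integer $m$ and a finite list of triples $(\mathcal N,E,s)$. In each triple, $\mathcal N$ is a degraded passive Gaussian broadcast channel with $m$ input modes and at most $c_2m$ output modes, $E\leq c_2m$ and $s$ are rational, and $S_{\lambda}^{\operatorname{EA}}(\mathcal N,E)\leq c_2m$. Furthermore:
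\begin{enumerate}
\item If $\mathsf M$ halts, then $S_{\lambda}(\mathcal N,E)\geq s+c_1m$ for at least one triple.
\item If $\mathsf M$ does not halt, then $S_{\lambda}^{\operatorname{EA}}(\mathcal N,E)\leq s$ for every triple.
\end{enumerate}
\end{theorem}

The proof is completed in Section~\ref{sec:proof}. We first record its consequences.

\begin{corollary}\label{cor:main}
There is a constant $\eta>0$ such that no algorithm does any one of the following for all degraded passive Gaussian broadcast channels and all rational photon budgets. Here $\mathcal C$ is the capacity region and $m$ is the number of input modes.
\begin{enumerate}
\item Output a rational polygon $\mathcal P$ with $\mathcal P\subseteq\mathcal C\subseteq(1+\eta)\mathcal P$.
\item Output a rational polygon within Hausdorff distance $\eta m$ of $\mathcal C$.
\item Enumerate valid upper bounds on $S_{\lambda}$ whose infimum is at most $(1+\eta)S_{\lambda}$.
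\end{enumerate}
The same holds for the partially entanglement-assisted region.
\end{corollary}

\begin{proof}
Take $\eta=c_1/[4(c_2+1+\lambda)]$. For each triple of Theorem~\ref{thm:main}, any of these algorithms would eventually give an upper bound on $S_{\lambda}$ that exceeds it by less than $c_1m$. We would obtain bounds below $s+c_1m$ for all the triples if and only if $\mathsf M$ does not halt. Running $\mathsf M$ in parallel would then decide the halting problem. The argument for $S_{\lambda}^{\operatorname{EA}}$ is the same.
\end{proof}

\section{Entropy of a mixture of faint thermal states}\label{sec:entropy}

Fact (F1) bounds entropy from above in terms of a covariance matrix. A converse needs a bound in the other direction. We show that for faint signals such a bound holds once the covariance is conditioned on a weak classical observation. In this section, constants in $O(\cdot)$ are absolute.

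\begin{theorem}\label{thm:entropy}
Let $0<\delta\leq1/3$, $\nu=\delta^{18}$, $L=\log(1/\nu)$, and $t\in[\delta^2,\delta]$. Let $Z$ be a random vector in $\C^N$ with finite support, and let $Y=Z+\xi$, where $\xi\sim\CN(0,1/t)$ is independent of $Z$. Set
\begin{align}
\mu&\equiv\E[Z|Y], & K&\equiv\E[(Z-\mu)(Z-\mu)^{\dag}|Y],\\
T&\equiv\E\Vert Z\Vert^2+\delta N, & \mathcal E&\equiv\E\Vert\mu\Vert^2+\delta N+\delta\,\E\Tr K^2.
\end{align}
Then
\begin{equation}
H\big(\E\,\tau(\sqrt{\nu}Z;\nu\delta)\big)\geq\nu\big[(1+L)T-\E\Tr K\log K-O(L\mathcal E)\big].
\end{equation}
\end{theorem}

The proof differentiates the entropy along a semigroup, as in the quantum de Bruijn identity \cite{KS14}. It then uses a resolvent representation of the logarithm, as in \cite{LR99}, and the ordered symbols of Cahill and Glauber \cite{CG69}. The central step shows that, given $Y$, any good operator estimate of $Z$ is nearly an affine function of $Z$.

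\medskip
\begin{proof}
\emph{Step 1: the derivative of the entropy.} For $0<u\leq\nu$, let $\rho_z^u\equiv\tau(\sqrt uz;u\delta)$ and $\rho^u\equiv\E\rho_Z^u$. Pure loss rescales $u$, so that
\begin{equation}\label{eq:loss}
u\frac{d\rho^u}{du}=-\sum_i\Big(\hat a_i\rho^u\hat a_i^{\dag}-\tfrac12\{\hat a_i^{\dag}\hat a_i,\rho^u\}\Big).
\end{equation}
Fix $u$ and write $\rho=\rho^u=\sum_bp_b|b\rangle\langle b|$. Let $\pi$ be the measure on $(0,\infty)$ that, for each $i,b,b'$, puts mass $p_b|\langle b'|\hat a_i|b\rangle|^2/u$ at the point $x=p_b/(up_{b'})$. Its total mass is $T$.

The state $\rho$ dominates a multiple of a displaced thermal state. Hence $-\log\rho$ is bounded, as a form, by a multiple of $1+\sum_i\hat a_i^{\dag}\hat a_i$. It follows that $\log x$ is $\pi$-integrable and that $u'\mapsto\Tr\{\rho^{u'}\log\rho\}$ can be differentiated using \eqref{eq:loss}. We have $H(\rho^{u'})\leq-\Tr\{\rho^{u'}\log\rho\}$, with equality at $u'=u$. Therefore
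\begin{equation}\label{eq:dini}
\liminf_{u'\uparrow u}\frac{H(\rho^u)-H(\rho^{u'})}{u-u'}\geq T\log\frac1u-\int\log x\,d\pi(x).
\end{equation}

For $\kappa>0$, define $\Psi(\kappa)\equiv\int\frac{\kappa}{x+\kappa}\,d\pi(x)$. Then $\Psi(\kappa)$ is the infimum over bounded operators $O_1,\ldots,O_N$ of
\begin{equation}
Q\equiv\sum_i\Tr\Big\{\rho\Big(O_i-\frac{\hat a_i}{\sqrt u}\Big)^{\dag}\Big(O_i-\frac{\hat a_i}{\sqrt u}\Big)\Big\}+\kappa u\sum_i\Tr\{\rho\,O_iO_i^{\dag}\}.
\end{equation}
To see this, minimize separately over each entry $\langle b'|O_i|b\rangle$. Keeping finitely many of the optimal entries approaches the infimum.

\emph{Step 2: a Bessel inequality.} For one mode with noise $s>0$, write $\tau_v\equiv\tau(v;s)$. Commuting a displacement past $\tau_0$ gives $\tau_v=\tau_0e^{\ell_v}/\Tr\{\tau_0e^{\ell_v}\}$, where $\ell_v=v\hat a^{\dag}/s+\bar v\hat a/(s+1)$. Wick's formula then yields
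\begin{equation}
\Tr\{\tau_{v'}\tau_0^{-1}\tau_v\}=\exp\Big(\frac{v\bar v'}{s}+\frac{\bar vv'}{s+1}\Big).
\end{equation}
Take $v=\sqrt uz$ and $s=u\delta$, differentiate this kernel, and use displacement covariance. We find that the Hilbert--Schmidt operators $(\rho_z^u)^{-1/2}\,\bar\partial^{\alpha}\partial^{\beta}\rho_z^u$ are mutually orthogonal. Here $\alpha$ and $\beta$ are multi-indices, and $\partial$ and $\bar\partial$ are Wirtinger derivatives in $z$. The squared norms are
\begin{equation}
\alpha!\,\beta!\,\delta^{-|\beta|}\Big(\frac u{1+u\delta}\Big)^{|\alpha|}\leq\alpha!\,\beta!\,\delta^{-|\beta|}u^{|\alpha|}.
\end{equation}
If $X$ is a bounded operator plus a multiple of $\hat a_i$, Bessel's inequality now gives
\begin{equation}\label{eq:bessel}
\Tr\{\rho_z^uX^{\dag}X\}\geq\sum_{\alpha,\beta}\frac{\delta^{|\beta|}u^{-|\alpha|}}{\alpha!\,\beta!}\,\big|\bar\partial^{\alpha}\partial^{\beta}\Tr\{\rho_z^uX\}\big|^2.
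\end{equation}

Define $f:\C^N\rightarrow\C^N$ by $f_i(z)\equiv\Tr\{\rho_z^uO_i\}$. Let $\partial f$ be the matrix $(\partial_jf_i)$, and set
\begin{equation}
A_{k,l}\equiv\sum_{|\alpha|=k,\,|\beta|=l}\frac{\E\Vert\bar\partial^{\alpha}\partial^{\beta}f(Z)\Vert^2}{\alpha!\,\beta!}.
\end{equation}
Apply \eqref{eq:bessel} to $O_i-\hat a_i/\sqrt u$, whose expectation is $f_i(z)-z_i$, and also to $O_i^{\dag}$. This gives
\begin{multline}\label{eq:Qbound}
Q\geq\E\Big[\Vert f(Z)-Z\Vert^2+\kappa u\Vert f(Z)\Vert^2+\delta\Vert\partial f(Z)-1\Vert_2^2+\kappa\Vert\partial f(Z)\Vert_2^2\Big]\\
+{\sum_{k,l}}'\big(\delta^lu^{-k}+\kappa\delta^ku^{1-l}\big)A_{k,l},
\end{multline}
where a primed sum omits $(k,l)=(0,0)$ and $(0,1)$. Minimizing the first line pointwise over the values of $f$ and $\partial f$ shows that
\begin{equation}\label{eq:tail}
T-\Psi(\kappa)\leq\frac T{\kappa u}\qquad\text{for all }\kappa>0.
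\end{equation}

\emph{Step 3: linearization given $Y$.} Let $\Gamma\equiv K+\delta$. We claim that
\begin{equation}\label{eq:resolvent}
\Psi(\kappa)\geq(1-\delta)\,\E\Tr\frac{\kappa\Gamma}{\Gamma+\kappa}\qquad\text{for }\delta\leq\kappa\leq1/\delta.
\end{equation}
Set $s=u\delta-u/t$, which lies in $(-1/2,0)$. The thermal expression $(1+s)^{-1}(s/(1+s))^{\hat a^{\dag}\hat a}$ is then no longer positive, but it is still trace class. Let $h_i(y)$ be the trace of $O_i$ against the $N$-fold tensor power of this operator, displaced by $\sqrt uy$. The function $h$ and all its derivatives are bounded. Averaging a displacement over $\sqrt u\xi$ raises the noise parameter by $u/t$, and so
\begin{equation}
\E\,h(z+\xi)=f(z).
\end{equation}

Expand $h(Z+\xi)$ in complex Hermite polynomials of $\xi$. By Gaussian integration by parts, the coefficients are $\bar\partial^{\alpha}\partial^{\beta}f(Z)/(\alpha!\beta!)$. The component of degree $k$ in $\bar\xi$ and degree $l$ in $\xi$ therefore has mean square $t^{-k-l}A_{k,l}$. The operator $\sum_j(\xi_j\partial_j-t^{-1}\partial_j\bar\partial_j)$ multiplies that component by $l$. Define
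\begin{equation}
F\equiv\partial h(Y),\qquad\widetilde f\equiv h(Y)-F\cdot(Y-Z)+t^{-1}\sum_j\partial_j\bar\partial_jh(Y).
\end{equation}
Orthogonality of the Hermite polynomials gives
\begin{align}
\E\Vert\widetilde f-f(Z)\Vert^2&={\sum_{k,l}}'(1-l)^2\,t^{-k-l}A_{k,l},\\
\E\Vert F-\partial f(Z)\Vert_2^2&={\sum_{k,l}}'l\,t^{1-k-l}A_{k,l}.
\end{align}

In the first line of \eqref{eq:Qbound}, drop the term $\kappa u\Vert f\Vert^2$. Then replace $f$ by $\widetilde f$ and $\partial f$ by $F$, using $\Vert a\Vert^2\geq(1-\delta)\Vert a+e\Vert^2-\Vert e\Vert^2/\delta$. Writing $d=k+l$, the resulting loss in the coefficient of $A_{k,l}$ is
\begin{align}
\delta^{-1}\big[(1-l)^2+(\delta+\kappa)tl\big]t^{-d}&\leq\delta^{-1-3d}\\
&\leq\delta^{1+d}u^{-d/3}\\
&\leq\delta^lu^{-k}+\kappa\delta^ku^{1-l}.
\end{align}
The first inequality uses $(\delta+\kappa)t\leq2$, $1+l^2\leq3^d$, and $t\geq\delta^2$. The second uses $u\leq\delta^{18}$ and $d\geq1$. The third uses $\kappa\geq\delta$ and the fact that $\max\{k,l-1\}\geq d/3$ for every pair in the primed sum. The second line of \eqref{eq:Qbound} thus pays for the loss, and
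\begin{equation}
Q\geq(1-\delta)\,\E\big[\Vert\widetilde f-Z\Vert^2+\delta\Vert F-1\Vert_2^2+\kappa\Vert F\Vert_2^2\big].
\end{equation}
Given $Y$, the matrix $F$ is fixed, and $\widetilde f-Z$ equals $(F-1)Z$ plus a fixed vector. The conditional expectation of the bracket is therefore at least
\begin{equation}
\Tr\{(F-1)\Gamma(F-1)^{\dag}+\kappa FF^{\dag}\}\geq\Tr\frac{\kappa\Gamma}{\Gamma+\kappa},
\end{equation}
which proves \eqref{eq:resolvent}.

\emph{Step 4: integration.} Evaluating the $\kappa$-integrals for each fixed $x$ shows that
\begin{equation}\label{eq:logrep}
\int\log x\,d\pi=T\log\frac1\delta-\int_0^{1/\delta}\Psi(\kappa)\frac{d\kappa}\kappa+\int_{1/\delta}^{\infty}\big(T-\Psi(\kappa)\big)\frac{d\kappa}\kappa.
\end{equation}
By \eqref{eq:resolvent}, the first integral on the right is at least
\begin{equation}
(1-\delta)\,\E\Tr\Gamma\log\frac{\Gamma+1/\delta}{\Gamma+\delta}\geq\E\Tr\Big[(1-2\delta)\Gamma\log\frac1\delta-\Gamma\log\Gamma-\delta\Big].
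\end{equation}
Note that $T=\E\Vert\mu\Vert^2+\E\Tr\Gamma$. Since $\Psi$ is increasing, \eqref{eq:resolvent} at $\kappa=1/\delta$ gives
\begin{equation}
T-\Psi(\kappa)\leq\E\Vert\mu\Vert^2+\delta\,\E\Tr(\Gamma+\Gamma^2)=O(\mathcal E)\qquad\text{for }\kappa\geq1/\delta.
\end{equation}
We use this up to $\kappa=u^{-2}$ and \eqref{eq:tail} beyond it. The last integral in \eqref{eq:logrep} is then at most $O(\mathcal E\log\frac1u)+uT$. Also $\Gamma\log\Gamma\leq K\log K+\delta\Gamma$. Altogether,
\begin{equation}
\int\log x\,d\pi\leq\E\Tr K\log K+O\Big(\mathcal E\log\frac1u\Big).
\end{equation}
The function $u\mapsto H(\rho^u)$ is continuous and non-negative. We may therefore integrate \eqref{eq:dini} over $(0,\nu]$, and the theorem follows from $\int_0^{\nu}\log(1/u)\,du=\nu(1+L)$.
\end{proof}

\section{Covariance tests for the halting problem}\label{sec:tests}

\subsection{Definition of a covariance test}

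A \emph{test} on $m$ modes is a list of matrices $V_1,\ldots,V_J$, where $V_j$ is $m\times r_j$ and $r_j\leq m$. For $K\geq0$ on $\C^m\otimes\C^n$, let $K[j]\equiv(V_j\otimes1)^{\dag}K(V_j\otimes1)$. A \emph{solution} of the test is a matrix $K=\bigoplus_{a=1}^mP_a$, with each $P_a$ a projection on $\C^n$, such that $K[j]=1$ for all $j$. With $N=mn$, define
\begin{gather}
\psi(x)\equiv x^2-x-x\log x,\qquad\chi(x)\equiv\min\{(x-1)^2,1\},\\
\dfc(K)\equiv\frac1N\Big[\Tr\psi(K)+\sum_j\Tr\chi(K[j])\Big],\qquad\gamma_n\equiv\inf_{K\geq0}\dfc(K).
\end{gather}
We have $x-1-\log x\geq(x-1)^2/(2\max\{1,x\})$, and the left side exceeds $1/8$ for $x\leq1/2$. It follows that
\begin{equation}\label{eq:psi}
\operatorname{dist}(x,\{0,1\})^2\leq4\psi(x),\qquad x^2\leq2+8\psi(x)\qquad(x\geq0).
\end{equation}

\subsection{Known results on games and expanders}

We use $\mathrm{MIP}^{\ast}=\mathrm{RE}$ \cite{JNVWY} with an answer set of constant size \cite{DFN}; see also \cite{CM24} for the synchronous formulation.

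\begin{theorem}[\cite{JNVWY,DFN}]\label{thm:games}
There are constants $k\in\mathbb N$ and $\sigma>0$, and an algorithm that maps a Turing machine $\mathsf M$ to a finite set $\Omega$, two question maps $q_0,q_1$ on $\Omega$, and rejection sets $\Omega_{ab}\subseteq\Omega$ for $1\leq a,b\leq k$, such that the following holds. For projective measurements $\{P_a^x\}_{a=1}^k$ on $\C^n$, one for each question $x$, let
\begin{equation}
\operatorname{loss}(P)\equiv\frac1{n|\Omega|}\sum_{a,b}\sum_{\omega\in\Omega_{ab}}\Tr\{P_a^{q_0(\omega)}P_b^{q_1(\omega)}\}.
\end{equation}
If $\mathsf M$ halts, then $\operatorname{loss}(P)=0$ for some $n$ and $P$. Otherwise, $\operatorname{loss}(P)\geq\sigma$ for all $n$ and $P$.
\end{theorem}

We also need two kinds of expanders. There are absolute constants $d,d'\in\mathbb N$ and $\varrho<1$ with the following properties.
\begin{itemize}
\item[(E1)] (Separated quantum expanders \cite{P14}.) For every finite index set, there are a dimension $D$ and $d$-tuples $(u_i^h)_{i=1}^d$ of $D\times D$ unitaries, one tuple for each index $h$, with the following property. The map $X\mapsto\frac1d\sum_iu_i^hX(u_i^{h'})^{\dag}$ has norm less than $\varrho$ on Hilbert--Schmidt space when $h\neq h'$, and on the traceless matrices when $h=h'$.
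\item[(E2)] (Expander graphs \cite{HLW06}.) Every finite set has $d'$ permutations whose average has $\ell^2$ norm less than $\varrho$ on functions of mean zero.
\end{itemize}
Both can be found by exhaustive search, with algebraic entries in (E1).

\subsection{From games to tests}

Sums of projections have been used before to study quantum correlations, for instance in \cite{DPP19}. The expanders let us keep the number of relations bounded.

\begin{proposition}\label{prop:test}
There are absolute constants $J_0$ and $\gamma>0$, and an algorithm that maps $\mathsf M$ to a test with algebraic entries, $J\leq J_0$, and $\Vert V_j\Vert\leq J_0$. If $\mathsf M$ halts, then the test has a solution. Otherwise, $\gamma_n\geq\gamma$ for all $n$.
\end{proposition}

\begin{proof}
Let $h=(\omega,i)$ range over $\Omega\times\{0,1\}$, and set $q(h)\equiv q_i(\omega)$. Let $\mathcal H\equiv\ell^2(\Omega\times\{0,1\})\otimes\C^D$, and let $F$ be the unitary that flips $i$. Let $\mathcal U$ consist of the identity, the $d$ unitaries $\bigoplus_hu_l^h$ from (E1), and $d'$ permutations of the indices $h$ that act as in (E2) on each fiber of $q$.

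Let $\mathcal A$ be the algebra of operators on $\mathcal H\otimes\C^n$ of the form $\bigoplus_h1_D\otimes X^{q(h)}$, and let $\Phi$ be the trace-preserving conditional expectation onto $\mathcal A$. Then
\begin{equation}\label{eq:gap}
\Vert X-\Phi(X)\Vert_2\leq O(1)\max_{U\in\mathcal U}\Vert U^{\dag}XU-X\Vert_2.
\end{equation}
Indeed, (E1) bounds the distance from $X$ to its projection onto the operators $\bigoplus_h1_D\otimes X_h$. Then (E2) bounds the distance of the blocks $X_h$ from their averages over the fibers.

Let $\beta=2k+k^2$, and let $\C^m$ be a direct sum of $2\beta$ copies of $\mathcal H$. We name the corresponding diagonal blocks $K_{cc}$ of $K$ by $A_a$, $B_a$, $S_{ab}$, $\overline A_a$, $\overline B_a$, and $\overline S_{ab}$. Let $E_{ab}$ be the inclusion of $\ell^2(\Omega_{ab}\times\{0\})\otimes\C^D$ into $\mathcal H$. Consider the following relations, for all $a$, $b$, and $U\in\mathcal U$:
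\begin{gather}
\beta^{-1}\sum_cK_{cc}=1,\qquad\sum_aA_a=1,\qquad U^{\dag}A_aU+\overline A_a=1,\label{eq:rel1}\\
FB_aF+\overline A_a=1,\qquad E_{ab}^{\dag}(A_a+B_b+S_{ab})E_{ab}=1.\label{eq:rel2}
\end{gather}
Each has the form $\sum_cR_c^{\dag}K_{cc}R_c=1$ with contractions $R_c$. For each relation and each $\zeta\in\{\pm1,\pm\mathrm i\}^{2\beta}$, put into the test the matrix $V$ obtained by stacking the blocks $\zeta_cR_c$. The number of these matrices and their norms are bounded by an absolute constant.

Suppose that $\operatorname{loss}(P)=0$. Take $A_a=\bigoplus_h1_D\otimes P_a^{q(h)}$ and $B_a=FA_aF$. Let $S_{ab}$ be $1-A_a-B_b$ on the range of $E_{ab}$ and zero elsewhere. This is a projection, because $A_aB_b=0$ on that range. Let each barred block be the complement of the unbarred one, and let the off-diagonal blocks vanish. The result is a solution.

Conversely, suppose that $\dfc(K)=\epsilon\leq1$. Write $\Vert X\Vert_{\ast}^2\equiv\Tr\{X^{\dag}X\}/N$. Let $\Pi$ be the spectral projection of $K$ for $[1/2,\infty)$, so that $\Vert K-\Pi\Vert_{\ast}^2\leq4\epsilon$ by \eqref{eq:psi}. The matrix $K[j]$ has at most $\epsilon N$ eigenvalues above $2$. On their span we use the bound $\Vert\Pi[j]\Vert=O(1)$, and on its complement we compare $\Pi[j]$ with $K[j]$. This gives $\Vert\Pi[j]-1\Vert_{\ast}=O(\sqrt\epsilon)$.

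For a fixed relation, orthogonality of the characters $\bar\zeta_c\zeta_{c'}$ gives
\begin{equation}\label{eq:phases}
\E_{\zeta}\Vert V^{\dag}\Pi V-1\Vert_{\ast}^2=\Big\Vert\sum_cR_c^{\dag}\Pi_{cc}R_c-1\Big\Vert_{\ast}^2+\sum_{c\neq c'}\Vert R_c^{\dag}\Pi_{cc'}R_{c'}\Vert_{\ast}^2.
\end{equation}
So the diagonal blocks of $\Pi$, which we now call $A_a$, $B_a$, and so on, satisfy every relation to within $O(\sqrt\epsilon)$. The first relation in \eqref{eq:rel1} shows that all off-diagonal blocks have norm $O(\sqrt\epsilon)$. Hence so does $\Pi_{cc}-\Pi_{cc}^2=\sum_{c'\neq c}\Pi_{cc'}\Pi_{c'c}$.

By \eqref{eq:rel1} and \eqref{eq:gap}, $\Vert A_a-\Phi(A_a)\Vert_{\ast}=O(\sqrt\epsilon)$. Rounding the spectrum of $\Phi(A_a)$ to $\{0,1\}$ gives projections $Q_a\in\mathcal A$ within $O(\sqrt\epsilon)$ of $A_a$. For $a\neq b$,
\begin{equation}
\Vert Q_aQ_b\Vert_{\ast}^2\leq\frac1N\Tr\Big\{Q_a\Big(\sum_{a'}Q_{a'}-1\Big)\Big\}=O(\sqrt\epsilon).
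\end{equation}
We orthogonalize them in order. Compress $Q_a$ to the complement of the projections already chosen and round its spectrum again, and let the last projection be the remainder. Since $k$ is a constant, we obtain a projective measurement $\widehat A_a=\bigoplus_h1_D\otimes P_a^{q(h)}$ with $\Vert\widehat A_a-A_a\Vert_{\ast}=O(\epsilon^{1/4})$.

By \eqref{eq:rel2}, we have $\Vert E_{ab}^{\dag}(\widehat A_a+F\widehat A_bF+S_{ab})E_{ab}-1\Vert_{\ast}=O(\epsilon^{1/4})$. Multiply by the projection $E_{ab}^{\dag}\widehat A_aE_{ab}$, take the trace, and use $S_{ab}\geq0$. This gives
\begin{equation}
\frac1N\Tr\{E_{ab}^{\dag}\widehat A_aF\widehat A_bFE_{ab}\}=O(\epsilon^{1/4}).
\end{equation}
The sum of the left side over $a$ and $b$ equals $\operatorname{loss}(P)/(4\beta)$. If $\mathsf M$ does not halt, then $\sigma\leq O(\epsilon^{1/4})$, which bounds $\epsilon$ from below by an absolute constant.
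\end{proof}

\section{Gaussian broadcast channels from covariance tests}\label{sec:construction}

\subsection{Definition of the channel}

Fix a test and a rational $\theta\in(0,1/3]$. Let $\delta$ be the reciprocal of an integer, sufficiently small in terms of $J$ and $\theta$, and set
\begin{equation}
\nu\equiv\delta^{18},\qquad L\equiv\log(1/\nu),\qquad w\equiv\delta^2/2,\qquad\lambda\equiv w/\nu.
\end{equation}
Until Section~\ref{sec:proof}, constants in $O(\cdot)$ depend only on $J$ and $\theta$. In particular, they do not depend on $m$ or $n$.

We first define a channel with classical input $z\in\C^m$. Charlie receives $C$, and Bob receives $B=C'B_0B_1\cdots B_J$. These systems are prepared independently in the following states:
\begin{equation}\label{eq:prep}
C,\,C':\ \tau(\sqrt\nu z;\nu\delta),\qquad B_0:\ \tau(z/\sqrt\delta;\delta^{-2}),\qquad B_j:\ \tau\big(\sqrt{\delta\theta^j}\,V_j^{\dag}z;\theta^{2j}\big).
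\end{equation}

The roles of the outputs are as follows. Suppose that the input has covariance $K$ given Charlie's message. In units of $w$, and up to linear terms, $C$ contributes about $\Tr K\log K$ to $R_B+\lambda R_C$, and $B_0$ contributes about $-\Tr K^2$. Together they favor projections. The output $B_j$ favors $K[j]=1$. Because the noise levels $\theta^{2j}$ are widely separated, different outputs $B_j$ hardly interact.

To keep track of the linear terms, let $g_j(x)\equiv g(\theta^{2j}+\delta\theta^jx)-g(\theta^{2j})$. For a vector $p\in\{\delta,2\delta,\ldots,1\}^m$, define
\begin{align}
\phi_B(z)&\equiv\delta\Vert z\Vert^2+\sum_j\big[r_jg_j(1)+g_j'(1)\big(\Vert V_j^{\dag}z\Vert^2-r_j\big)\big],\\
\phi_C(z)&\equiv\sum_{a=1}^m\big[p_a-(1+\log p_a)|z_a|^2\big],\\
\phi(z)&\equiv\phi_B(z)+w\big(\phi_C(z)-\Vert z\Vert^2\big).
\end{align}
We extend these functions to words by summing over the letters, and we write $N=mn$.

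\subsection{Achievability when the test has a solution}

\begin{proposition}\label{prop:lower}
If the test has a solution, then there are $p$, $n$, and a Gaussian input $Z^n$ with $\E\Vert Z^n\Vert^2\leq N$ such that, for the channel \eqref{eq:prep},
\begin{equation}
I(Z^n;B^n)+\lambda\big[nI(\overline Z;C)-I(Z^n;C^n)\big]\geq\E\phi(Z^n)-wN\Big[9J^2\theta\log\frac1\theta+O(\delta L)\Big].
\end{equation}
\end{proposition}

\begin{proof}
Let $K=\bigoplus_aP_a$ be a solution, and let $x_a\equiv\Tr P_a/n$. Tensoring all the $P_a$ with a large identity and conjugating them by a common unitary gives another solution. For a Haar-random unitary, each diagonal entry $x_{ai}$ of $P_a$ has mean $x_a$ and variance at most $1/n$. We may thus assume that $\sum_{a,i}|x_{ai}-x_a|\leq\delta N$. Choose $p$ with $|p_a-x_a|\leq\delta$, and let $Z^n\sim\CN(0,K)$.

We begin with Charlie. Within one use, the coordinates of the input are independent. Hence
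\begin{align}
nI(\overline Z;C)-I(Z^n;C^n)&\geq\sum_{a,i}g(\nu(x_{ai}+\delta))-\Tr g(\nu(K+\delta))\\
&\geq\nu\Big[-\sum_{a,i}(x_{ai}+\delta)\log(x_{ai}+\delta)-O(\delta LN)\Big]\\
&\geq\nu\big[\E\phi_C(Z^n)-O(\delta LN)\big].\label{eq:lowerC}
\end{align}
The first inequality is concavity of entropy together with (F1). The second uses $g(\nu x)=\nu x(1+L-\log x)+O(\nu^2)$ and the fact that $K$ is a projection. The third holds because $x\log x$ is $O(L)$-Lipschitz on $[\delta,2]$, so that both brackets equal $-n\sum_ap_a\log p_a+O(\delta LN)$.

Now let Bob heterodyne $B_0^n$. After rescaling, he obtains $Y=Z^n+\xi$ with $\xi\sim\CN(0,1/\delta')$ and $\delta'=\delta/(1+\delta^2)$. Thus
\begin{equation}\label{eq:lowerY}
I(Z^n;Y)=\log(1+\delta')\Tr K=(\delta-w)\Tr K+O(\delta^3N).
\end{equation}
Given $Y$, the input is Gaussian with covariance $yK$, where $y=1/(1+\delta')\in[1-\delta,1]$. By (F1),
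\begin{equation}
I(Z^n;B_1^n\cdots B_J^n|Y)=\Tr g(\Theta+\delta yR)-\Tr g(\Theta).
\end{equation}
Here $\Theta$ has diagonal blocks $\theta^{2j}$, and $R$ has blocks $R_{jl}=\theta^{(j+l)/2}V_j^{\dag}KV_l$. Each $KV_j$ is an isometry, so that $\Vert V_j^{\dag}KV_l\Vert\leq1$ and $R_{jj}=\theta^j$.

Write $\Tr g(\Theta+\delta yR)$ as a Cauchy integral over a fixed contour around the points $\theta^{2j}$, and expand the resolvent to second order. The remainder is $O(\delta^3N)$. The off-diagonal blocks of $R$ do not contribute at first order. At second order they contribute
\begin{equation}
\frac{\delta^2y^2}2\sum_{j\neq l}\frac{g'(\theta^{2j})-g'(\theta^{2l})}{\theta^{2j}-\theta^{2l}}\Vert R_{jl}\Vert_2^2\geq-wN\sum_{j\neq l}\frac{2\theta^{|j-l|}\log\theta^{-|j-l|}}{1-\theta^{2|j-l|}}\geq-3wNJ^2\theta\log\frac1\theta,
\end{equation}
where we used $|g'(x)-g'(x')|\leq|\log(x/x')|$. If the off-diagonal blocks are deleted, the information becomes $\sum_jnr_jg_j(y)$. We have $g_j(y)\geq g_j(1)-\delta g_j'(0)$ and $g_j'(0)\leq3\delta\theta\log(1/\theta)$. Also $\E\phi_B(Z^n)=\delta\Tr K+\sum_jnr_jg_j(1)$. Adding \eqref{eq:lowerY}, we find that
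\begin{equation}
I(Z^n;B^n)\geq\E\phi_B(Z^n)-w\E\Vert Z^n\Vert^2-wN\Big[9J^2\theta\log\frac1\theta+O(\delta)\Big].
\end{equation}
Adding $\lambda$ times \eqref{eq:lowerC} proves the claim.
\end{proof}

\subsection{Converse for arbitrary inputs}

\begin{proposition}\label{prop:upper}
For every $p$, every $n$, and all classical $(W,Z^n)$ with $\E\Vert Z^n\Vert^2<\infty$, the channel \eqref{eq:prep} satisfies
\begin{equation}
I(Z^n;B^n|W)+\lambda I(W;C^n)\leq\E\phi(Z^n)-wN\Big[\frac{\gamma_n}4-O(\delta L)\Big].
\end{equation}
\end{proposition}

\begin{proof}
By rounding toward zero and using (F3), we may assume that $Z^n$ has finite support. Let $Y_t$ be $Z^n$ plus independent $\CN(0,1/t)$ noise. Let $\mu_t$ and $K_t$ be the mean and covariance of $Z^n$ given $(W,Y_t)$, and set
\begin{equation}
M(t)\equiv\E\Vert\mu_t\Vert^2,\qquad\mathcal D\equiv\int_0^{\delta}M(t)\,dt,\qquad\mathcal E_t\equiv M(t)+\delta N+\delta\,\E\Tr K_t^2.
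\end{equation}
Note that $\E\Vert Z^n\Vert^2=M(t)+\E\Tr K_t$.

The derivative of $I(Z^n;Y_t|W)$ is $\E\Vert Z^n-\mu_t\Vert^2$ \cite{GSV05}, so that
\begin{equation}\label{eq:immse}
I(Z^n;Y_{\delta}|W)=\delta\,\E\Vert Z^n\Vert^2-\mathcal D.
\end{equation}
The next estimate is familiar from stochastic localization \cite{EM22}. Observing $Y_{t+s}$ is equivalent to observing $Y_t$ together with a version of $Y_s$ that has fresh noise. The best linear use of the second observation gives $M(t+s)-M(t)\geq\E\Tr\{sK_t^2(1+sK_t)^{-1}\}$. Hence $M$ is increasing, $M'(t)\geq\E\Tr K_t^2$ almost everywhere, and
\begin{equation}\label{eq:D}
\mathcal D\geq\int_0^{\delta}(\delta-t)\,\E\Tr K_t^2\,dt.
\end{equation}

Next, since we may assume that $2\delta\leq\theta^J$, we have $g_j''\leq-w/2$ on $[0,2]$. As $g_j$ is concave, it follows that
\begin{equation}\label{eq:gj}
g_j(x)\leq g_j(1)+g_j'(1)(x-1)-\frac w4\chi(x)\qquad(x\geq0).
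\end{equation}

Fix $t\in[\delta^2,\delta]$. For Bob, we find that
\begin{align}
I(Z^n;B^n|W)&\leq I(Z^n;Y_{\delta}|W)+\sum_jI(Z^n;B_j^n|WY_{\delta})+I(Z^n;C'^n|W)\\
&\leq\delta\,\E\Vert Z^n\Vert^2-\mathcal D+\sum_j\E\Tr g_j(K_t[j])+O(w\mathcal E_t)\\
&\leq\E\phi_B(Z^n)-\mathcal D-\frac w4\sum_j\E\Tr\chi(K_t[j])+O(w\mathcal E_t).\label{eq:upperB}
\end{align}
The first inequality holds because $B_0^n$ can be prepared from $Y_{\delta}$ and the outputs are independent given $Z^n$. For the second, we use \eqref{eq:immse}, weaken the conditioning from $Y_{\delta}$ to its noisier version $Y_t$, and apply (F1). The term with $C'$ is at most $\nu\log(1+1/(\nu\delta))\,\E\Vert Z^n\Vert^2$ by (F2). The third inequality uses \eqref{eq:gj} and $\E K_t\leq\E[Z^n(Z^n)^{\dag}]$.

For Charlie, concavity of $g$ gives $g(\nu x)\leq\nu[p_a+x(L-\log p_a+\nu)]$ for all $x\geq0$. We bound $H(C^n)$ by subadditivity, applying this inequality to each mode with $x=\E|Z_{ai}|^2+\delta$. We bound $H(C^n|W)$ by applying Theorem~\ref{thm:entropy} for each value of $W$. The leading terms proportional to $L$ cancel, leaving
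\begin{equation}\label{eq:upperC}
\lambda I(W;C^n)\leq w\big[\E\phi_C(Z^n)+\E\Tr K_t\log K_t+O(L\mathcal E_t)\big].
\end{equation}

Let $\mathcal F\equiv I(Z^n;B^n|W)+\lambda I(W;C^n)-\E\phi(Z^n)$. Adding \eqref{eq:upperB} and \eqref{eq:upperC} gives
\begin{equation}
\mathcal F\leq-\mathcal D+w\,\E\Big[\Tr(K_t+K_t\log K_t)-\frac14\sum_j\Tr\chi(K_t[j])\Big]+O(wL\mathcal E_t).
\end{equation}
Average this over $t\in[\delta^2,\delta]$ with the probability density $(\delta-t)/[w(1-\delta)^2]$, and denote the average by $\langle\cdot\rangle$. We have $w\langle M(t)\rangle=O(\delta\mathcal D)$, and \eqref{eq:D} gives $\mathcal D\geq w(1-\delta)^2\langle\E\Tr K_t^2\rangle$. Therefore
\begin{equation}
\mathcal F\leq w\Big\langle\E\Big[-\Tr\psi(K_t)-\frac14\sum_j\Tr\chi(K_t[j])+O(\delta L)\big(N+\Tr K_t^2\big)\Big]\Big\rangle.
\end{equation}
By \eqref{eq:psi}, $\Tr K_t^2\leq2N+8\Tr\psi(K_t)$. Since $\delta L\rightarrow0$ as $\delta\rightarrow0$, the expression in square brackets is at most $-N[\dfc(K_t)/4-O(\delta L)]$. Finally, $\dfc(K_t)\geq\gamma_n$.
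\end{proof}

\subsection{Proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the test from Proposition~\ref{prop:test}, with $\gamma$ rational. Choose $\theta$ so that $9J_0^2\theta\log(1/\theta)\leq\gamma/20$. Then choose $\delta$ so that the terms $O(\delta L)$ in Propositions~\ref{prop:lower} and~\ref{prop:upper} are at most $\gamma/20$. These choices do not depend on $\mathsf M$. Hence $\lambda$ and $\Delta\equiv w\gamma/10$ are absolute constants, as are all constants in $O(\cdot)$ below.

We now turn $\phi$ into a photon-number constraint. For each $p$, write $\phi(z)=\phi(0)+z^{\dag}\Lambda_0z$. Since $g_j'(1)>0$ and $\log p_a\leq0$, we have $\Lambda_0\geq\delta-2w\geq\delta/2$. Also $\Vert\Lambda_0\Vert=O(1)$. Compute a Hermitian matrix $\Lambda$ with entries in $\mathbb Q(\mathrm i)$ such that $\Lambda_0\leq\Lambda\leq\Lambda_0+\Delta/10$.

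Let $\epsilon>0$ be a small rational constant. Define $\mathcal N_p$ to heterodyne its $m$ input modes and, on outcome $\zeta$, to apply \eqref{eq:prep} to
\begin{equation}
z=\epsilon\Lambda^{-1/2}\zeta.
\end{equation}
Its gain matrix has norm $O(\epsilon)$, which is less than one for small $\epsilon$. By Section~\ref{sec:channels}, $\mathcal N_p$ is a passive Gaussian broadcast channel with algebraic parameters and at most $(J_0+3)m$ output modes. It is degraded, since Bob can discard everything except $C'$.

The list contains one triple for each $p$ and each positive multiple $E$ of $m$ up to $m(1+c_3/\epsilon^2)$, where $c_3$ is an absolute bound on $\Vert\Lambda\Vert$. The threshold $s$ is a rational number with
\begin{equation}
-1.9\,\Delta m\leq s-\phi(0)-\epsilon^2E\leq-1.8\,\Delta m.
\end{equation}

Suppose that $\mathsf M$ halts, and take $p$ and $Z^n$ from Proposition~\ref{prop:lower}. Alice uses the coherent-state amplitudes $X_i=\epsilon^{-1}\Lambda^{1/2}Z_i$. Her mean photon number per use is $E_{\ast}\leq c_3m/\epsilon^2$. Let $E$ be the least multiple of $m$ that exceeds $E_{\ast}$. Then
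\begin{equation}
\tfrac1n\E\phi(Z^n)\geq\phi(0)+\epsilon^2(E-m)-\Delta m/10.
\end{equation}
The heterodyne measurement feeds $Z_i+\Xi_i$ into \eqref{eq:prep}, with independent noises $\Xi_i\sim\CN(0,\epsilon^2\Lambda^{-1})$. This noise cannot increase any of the three informations in Proposition~\ref{prop:lower}. By the chain rule, it decreases each of them by at most the information that the output carries about $\Xi$ given $Z$. By (F2), this is $O(\epsilon^2m)$ per use. Lemma~\ref{lem:achieve} now gives
\begin{equation}
S_{\lambda}(\mathcal N_p,E)\geq\phi(0)+\epsilon^2E-1.1\,\Delta m-O(\epsilon^2m)\geq s+\Delta m/2,
\end{equation}
provided that $\epsilon$ is a sufficiently small absolute constant.

For the converse, consider any partially entanglement-assisted code for any triple. Let $Z^n$ be the rescaled heterodyne outcomes. The photon constraint implies that
\begin{equation}\label{eq:energy}
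\sum_i\E[Z_i^{\dag}\Lambda Z_i]\leq n\epsilon^2(E+m).
\end{equation}
Fano's inequality and data processing give $(1-\varepsilon)\log M_C\leq I(M_2;C^n)+\log2$. For Bob, they give
\begin{align}
(1-\varepsilon)\log M_B-\log2&\leq I(M_1;B^nR|M_2)\\
&\leq I(M_1R;B^n|M_2)\\
&\leq I(Z^n;B^n|M_2).
\end{align}
The second inequality uses $I(M_1;R|M_2)=0$, as in \cite{WDW}. The third holds because $B^n$ is prepared from the classical variable $Z^n$ alone. By (F2) and \eqref{eq:energy}, both informations are $O(N)$, so that $S_{\lambda}^{\operatorname{EA}}=O(m)$ for every triple.

If $\mathsf M$ does not halt, then $\gamma_n\geq\gamma$ for all $n$. Proposition~\ref{prop:upper} with $W=M_2$ and \eqref{eq:energy} then give
\begin{equation}
S_{\lambda}^{\operatorname{EA}}(\mathcal N_p,E)\leq\phi(0)+\epsilon^2(E+m)-2\Delta m\leq s,
\end{equation}
provided that $\epsilon^2\leq\Delta/10$. This proves the theorem with $c_1=\Delta/2$.
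\end{proof}

The same construction gives a small example that does not depend on Theorem~\ref{thm:games}.

\begin{corollary}
There are a degraded passive Gaussian broadcast channel with three input modes and a photon budget for which the capacity region is strictly larger than the single-letter superposition region. This holds even when the latter is optimized over all ensembles that meet the budget, Gaussian or not.
\end{corollary}

\begin{proof}
Use the test consisting of the column vectors $\sqrt{2/3}\,\zeta$ for $\zeta\in\{\pm1,\pm\mathrm i\}^3$. The projections onto three equally spaced lines in the plane sum to $3/2$, so they form a solution with $n=2$. For $n=1$, a matrix of zero defect would be a diagonal projection of trace $3/2$, by \eqref{eq:phases}. No such matrix exists. The defect is continuous and tends to infinity with $\Vert K\Vert$, so $\gamma_1>0$.

Run the preceding proof with a rational $\gamma\in(0,\gamma_1]$. It gives a triple with $S_{\lambda}>s$. For a single-letter ensemble labeled by $(W,X)$, we have $I(X;B|W)\leq I(Z;B|W)$. Proposition~\ref{prop:upper} with $n=1$ then gives $I(X;B|W)+\lambda I(W;C)\leq s$.
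\end{proof}

\begin{remark}
The constant answer size in Theorem~\ref{thm:games} is needed only to make $\eta$ an absolute constant. If the games of \cite{JNVWY} or \cite[Theorem~1.1]{BCV} are used instead, then all constants above depend computably on the number of answers. The proof then still shows that no algorithm computes the capacity region to a prescribed accuracy.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have shown that no algorithm approximates the classical capacity region of multimode degraded Gaussian broadcast channels to within a certain constant factor, with or without entanglement assistance for the stronger receiver. Degradedness, Gaussianity, and entanglement-breaking marginals, taken together, therefore cannot substitute for the measure-and-prepare degrading map of \cite{WDW}. The obstruction is that rates can depend on a covariance matrix across channel uses whose blocks do not commute.

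The result has limits. The constant $\eta$ is very small, and the number of modes is unbounded. We exclude an algorithm for the whole class, but we do not exhibit a single channel whose region is noncomputable. The construction also relies on thermal noise at several very different temperatures, and it says nothing about multimode pure-loss broadcast channels. It would be interesting to know whether the single-mode result of \cite{EPNI} extends to those channels. Another question is whether a similar obstruction arises when the stronger receiver's message is quantum, a task that is trivial for the channels built here.

\end{document}
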